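# A simpler proof of error bounds for approximate proximal operators using sign averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the proximal operator of a convex spectral function evaluated from an approximate eigenvalue or singular value decomposition. Fawzi and Goulbourne proved that an off-diagonal residual of norm at most $\epsilon$ causes an error of at most $\epsilon$ in the proximal point, and at most $\epsilon^2/2$ in the proximal objective.

In this note we prove their result by averaging over sign changes and then writing one chain of two inequalities. The argument treats symmetric and rectangular matrices together. It uses no majorization, trace inequality or subgradient calculus, and it does not assume the formula for the exact proximal operator, which follows as the case $\epsilon=0$.

## 1 Introduction

Splitting methods for matrix optimization repeatedly solve problems of the form

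$$\min_X\ \Phi(X;Y),\qquad \Phi(X;Y)=F(X)+\tfrac12\|X-Y\|_F^2, \tag{1}$$

where $F$ is convex and orthogonally invariant. In practice one diagonalizes $Y$ approximately, discards the off-diagonal residual, and solves a vector problem. The main theoretical result of Fawzi and Goulbourne [FG21, Theorems 2 and 3] bounds the resulting error by the size of the residual alone.

**Contributions** We give a short, self-contained proof of this result with the same constants. In the computed basis, it comes down to two observations:

(a) The diagonal part of a matrix $X$ is an average of copies of $X$ with signs changed. Hence deleting the off-diagonal entries of $X$ cannot increase $F(X)$.

(b) Consequently the vector problem is a *lower bound* for (1). The objective value of the computed point exceeds this lower bound by exactly half the squared norm of the residual.

The true eigenvalues and singular values of $Y$ never enter the argument.

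**Related work** In [FG21], the distance bound is proved using the subgradient rule for spectral functions. The objective bound is proved in three stages. The optimal value of (1) is identified with a vector Moreau envelope $\theta$ evaluated at the spectrum of $Y$. The envelope is shown to be convex and symmetric. Its values at the spectrum and at the computed diagonal are then compared, using Schur's majorization lemma and the Birkhoff–von Neumann theorem. Rectangular matrices require three further lemmas on substochastic matrices. We use none of these steps. We do use the remark in [FG21] that the objective bound implies the distance bound.

The shortest earlier argument we know is that of Goulart, Nakatsukasa and Rontsis [GNR20], for the distance bound when projecting on the semidefinite cone; see also [MP26, Lemma E.4]. It recognizes the computed point as the exact projection of a nearby matrix and invokes nonexpansiveness. This perturbation idea can be adapted to general $F$, but it takes as input the formula for the exact proximal operator, which is the case $\epsilon=0$ of the theorem. That formula is usually derived from the von Neumann–Theobald trace inequality, as in [DK15, Theorem 4.1]. Our proof of the theorem needs neither this input nor a perturbation step.

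Observation (a) is not new. It is the classical pinching inequality with its usual averaging proof; see [Bha00] for an account of such averages. Reductions to diagonal matrices, for norm regularizers and exactly decomposed data, appear in [YS11, BDL⁺16]. Our contribution is to notice that pinching the *variable* $X$ in (1) settles the inexact problem directly. The proof in [FG21] instead compares the diagonal and the spectrum of the *data* $Y$ through the vector function $\theta$, and this is what brings in majorization.

**Organization** Section 2 fixes notation, Section 3 states the bounds, and Section 4 proves them.

## 2 Background

Convex functions may take the value $+\infty$, and are assumed proper and lower semicontinuous. This includes all finite convex functions, as well as $-\log\det$ and the indicator of the semidefinite cone.

For a convex function $g$ on a Euclidean space, $p=\operatorname{prox}_g(y)$ is the unique minimizer of $h(x)=g(x)+\frac12\|x-y\|^2$. It satisfies the standard inequality

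$$h(x)-h(p)\ \ge\ \tfrac12\|x-p\|^2 . \tag{2}$$

Indeed, for $0<t<1$, convexity of $g$ and expansion of the square give

$$h(p)\le h((1-t)p+tx)\le(1-t)h(p)+t\,h(x)-\tfrac{t(1-t)}2\|x-p\|^2 .$$

Subtract $(1-t)h(p)$, divide by $t$, and let $t\to0$.

We write $\mathbf S^n$ for the real symmetric $n\times n$ matrices and $O(n)$ for the orthogonal group. For $X\in\mathbb R^{m\times n}$, the vector $\operatorname{diag}(X)\in\mathbb R^{\min(m,n)}$ lists the entries $X_{ii}$. Conversely, $\operatorname{Diag}(x)$ is the $m\times n$ matrix with diagonal $x$ and zeros elsewhere.

**Spectral functions** A function $F$ on $\mathbf S^n$ is *spectral* if $F(U^TXU)=F(X)$ for all $U\in O(n)$. Its associated permutation-invariant function is $f(x)=F(\operatorname{Diag}(x))$.

**Functions of singular values** A function $F$ on $\mathbb R^{m\times n}$ is *orthogonally invariant* if $F(U^TXV)=F(X)$ for all $U\in O(m)$ and $V\in O(n)$. Its associated absolutely symmetric function is again $f(x)=F(\operatorname{Diag}(x))$.

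In both cases $f$ is a restriction of $F$, so it is convex when $F$ is.

## 3 Error bounds for approximate proximal evaluation

A candidate $\hat X$ for the minimizer $\operatorname{prox}_F(Y)$ of (1) can be judged by its distance to that point or by its excess objective value. The following theorem controls both.

**Theorem 1** ([FG21, Theorem 2]). *Let $F$ be a convex spectral function on $\mathbf S^n$, with associated function $f$. Suppose that $Y\in\mathbf S^n$ and $\hat U\in O(n)$ satisfy*

$$\hat U^TY\hat U=\operatorname{Diag}(\hat y)+E,\qquad \operatorname{diag}(E)=0,\qquad \|E\|_F\le\epsilon .$$

*Then $\hat X=\hat U\operatorname{Diag}(\operatorname{prox}_f(\hat y))\hat U^T$ satisfies*

*(i)* $\|\hat X-\operatorname{prox}_F(Y)\|_F\le\epsilon$;

*(ii)* $\Phi(\hat X;Y)-\Phi(\operatorname{prox}_F(Y);Y)\le\epsilon^2/2$.

The rectangular version has the same form.

**Theorem 2** ([FG21, Theorem 3]). *Let $F$ be a convex orthogonally invariant function on $\mathbb R^{m\times n}$, with associated function $f$. Suppose that $Y\in\mathbb R^{m\times n}$, $\hat U\in O(m)$ and $\hat V\in O(n)$ satisfy*

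$$\hat U^TY\hat V=\operatorname{Diag}(\hat y)+E,\qquad \operatorname{diag}(E)=0,\qquad \|E\|_F\le\epsilon .$$

*Then (i) and (ii) hold for $\hat X=\hat U\operatorname{Diag}(\operatorname{prox}_f(\hat y))\hat V^T$.*

We make three comments on these statements.

- The constants are optimal. Both bounds are equalities when $F=0$ and $\epsilon=\|E\|_F$.
- Convexity of $F$ is a hypothesis, as it is in [FG21]. The theorem that convexity of $f$ implies convexity of $F$ [Dav57, Lew95] is one way to check this hypothesis. It is a separate result, which we neither use nor reprove.
- A footnote in [FG21] points out that (i) does not require $\operatorname{diag}(E)=0$. Section 4.1 recovers this, and shows the same for (ii).

## 4 Proof of Theorems 1 and 2

We prove both theorems at once, setting $m=n$ and $\hat V=\hat U$ in the symmetric case. The change of variables $X\mapsto\hat U^TX\hat V$ preserves $F$ and the Frobenius norm. We may therefore assume that

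$$Y=\operatorname{Diag}(\hat y)+E,\qquad \hat X=\operatorname{Diag}(\hat x),\qquad \hat x=\operatorname{prox}_f(\hat y).$$

• *Proof of (ii).* Let $X=\operatorname{prox}_F(Y)$ and $x=\operatorname{diag}(X)$. For $s\in\{\pm1\}^{\max(m,n)}$, let $X^s$ be the matrix with entries $s_is_jX_{ij}$. It is obtained by multiplying $X$ on the left and right by diagonal orthogonal matrices, which coincide when $m=n$. Thus $F(X^s)=F(X)$.

The average of $s_is_j$ over all $s$ is $1$ if $i=j$ and $0$ otherwise. So the matrices $X^s$ average to $\operatorname{Diag}(x)$, and convexity gives

$$f(x)=F(\operatorname{Diag}(x))\le F(X). \tag{3}$$

Therefore

$$\Phi(X;Y)\ \ge\ f(x)+\tfrac12\|x-\hat y\|^2\ \ge\ f(\hat x)+\tfrac12\|\hat x-\hat y\|^2\ =\ \Phi(\hat X;Y)-\tfrac12\|E\|_F^2 . \tag{4}$$

The first inequality uses (3) and drops the off-diagonal entries of $X-Y$. The second is the definition of $\hat x$. The equality holds because $F(\hat X)=f(\hat x)$, and $\hat X-Y$ has diagonal $\hat x-\hat y$ and off-diagonal part $-E$. Since $\|E\|_F\le\epsilon$, this proves (ii).

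• *Proof of (i).* By (2) and (ii),

$$\tfrac12\|\hat X-X\|_F^2\le\Phi(\hat X;Y)-\Phi(X;Y)\le\tfrac12\epsilon^2. \qquad\square$$

### 4.1 Residuals with nonzero diagonal

The theorems are now proved. To drop the assumption on the diagonal of $E$, keep the notation above and put

$$e=\operatorname{diag}(E),\qquad y=\operatorname{diag}(Y)=\hat y+e,\qquad \varphi(u;v)=f(u)+\tfrac12\|u-v\|^2 .$$

Expanding the squares and applying (2) with $g=f$ gives

$$\begin{aligned}
\varphi(x;y)-\varphi(\hat x;y)&=\varphi(x;\hat y)-\varphi(\hat x;\hat y)-\langle e,x-\hat x\rangle\\
&\ge\tfrac12\|x-\hat x\|^2-\langle e,x-\hat x\rangle\ \ge\ -\tfrac12\|e\|^2 .
\end{aligned}$$

The off-diagonal part of $E$ has squared norm $\|E\|_F^2-\|e\|^2$, so (4) becomes

$$\Phi(X;Y)\ \ge\ \varphi(x;y)\ \ge\ \varphi(\hat x;y)-\tfrac12\|e\|^2\ =\ \Phi(\hat X;Y)-\tfrac12\|E\|_F^2 .$$

Hence (ii), and with it (i), holds for every residual with $\|E\|_F\le\epsilon$. $\square$

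## References

[BDL⁺16] T. Boas, A. Dutta, X. Li, K. P. Mercier, and E. Niderman. Shrinkage function and its applications in matrix approximation. arXiv:1601.07600, 2016.

[Bha00] R. Bhatia. Pinching, trimming, truncating, and averaging of matrices. *American Mathematical Monthly*, 107(7):602–608, 2000.

[Dav57] C. Davis. All convex invariant functions of hermitian matrices. *Archiv der Mathematik*, 8:276–278, 1957.

[DK15] D. Drusvyatskiy and C. Kempton. Variational analysis of spectral functions simplified. arXiv:1506.05170, 2015.

[FG21] H. Fawzi and H. Goulbourne. Faster proximal algorithms for matrix optimization using Jacobi-based eigenvalue methods. In *Advances in Neural Information Processing Systems*, 2021. With supplementary material.

[GNR20] P. J. Goulart, Y. Nakatsukasa, and N. Rontsis. Accuracy of approximate projection to the semidefinite cone. *Linear Algebra and its Applications*, 2020. arXiv:1908.01606.

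[Lew95] A. S. Lewis. The convex analysis of unitarily invariant matrix functions. *Journal of Convex Analysis*, 2:173–183, 1995.

[MP26] A. Mokhtari and F. Patitucci. Improved gradient complexity for quasi-Newton proximal extragradient methods via certified curvature reuse. arXiv:2610.40608, 2026.

[YS11] Y.-L. Yu and D. Schuurmans. Rank/norm regularization with closed-form solutions: application to subspace clustering. In *Uncertainty in Artificial Intelligence*, 2011. arXiv:1202.3772.
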